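# Risk-Aware Combinatorial Semi-Bandits with Correlated Gaussian Arms: What a Variance Floor Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of Conditional Value-at-Risk ($\mathsf{CVaR}$) in combinatorial semi-bandits whose arms are jointly Gaussian with an arbitrary unknown covariance matrix. The existing algorithm for Gaussian arms assumes independence and a known lower bound on the variances. We ask what such a floor is worth when arms can hedge one another. Suppose there are $K$ arms with standard deviation at most $M$, and every super arm has at most $L$ arms and standard deviation at least $N\ge 0$. For a fixed risk level and horizons $T$ exceeding a polynomial in $K$, we show that the minimax regret is

$$\tilde\Theta\Big(MK\sqrt{LT/\max\{1,N/M\}}\Big).$$

So $\sqrt T$ regret needs no floor, a floor below $M$ does not change the rate, and a higher floor improves it by the factor $\sqrt{N/M}$. The leading gap-dependent term is $\Theta(M^2K^2\log T/\Delta_{min})$, with or without a floor. One algorithm attains both bounds without knowing $M$ or $N$.

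## 1 INTRODUCTION

In a stochastic bandit problem, an agent repeatedly chooses among options with unknown reward distributions and learns only from the options it tries. In the combinatorial version, each choice is a set of arms, called a super arm, such as the links of a route or the assets in a portfolio. Under semi-bandit feedback, the agent sees the reward of each chosen arm and collects their sum.

A route or portfolio is often judged by its bad outcomes rather than its average. The Conditional Value-at-Risk at level $\alpha$ does this by averaging the worst $\alpha$ fraction of outcomes. For a Gaussian reward, it is the mean minus a multiple of the standard deviation. We call the standard deviation of a super arm its *volatility*.

Shaarad and Dukkipati (2021) introduced $\mathsf{CVaR}$ semi-bandits. For Gaussian rewards, they assume independent arms with variances between known constants $N^2$ and $M^2$, and their regret bound diverges as $N\to0$. The floor enters because an error in a variance must be converted into an error in its square root.

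With independent arms, a super arm has low volatility only if all its arms do. With correlated arms, the variance of a super arm can be a small difference of large covariances, each estimated from a different set of rounds. These hedged super arms are exactly what a risk-aware agent is looking for. It is therefore natural to ask whether a floor now becomes necessary, and how the regret depends on it.

We answer both questions up to logarithmic factors. Without a floor, the minimax regret is of order $MK\sqrt{LT}$. With a floor $N\ge M$ on the volatilities, it decreases as $N^{-1/2}$, although differentiating the square root suggests $N^{-1}$. The lower bounds hold even if the agent knows that every arm is standard normal.

## 2 RELATED WORK

Kveton et al. (2015) showed that maximizing the expected reward in a semi-bandit has minimax regret $\tilde\Theta(\sqrt{KLT})$. Correlations were exploited by Degenne and Perchet (2016) given a covariance bound, and by Perrault et al. (2020) and Zhou et al. (2024) without one. In these works the covariance affects the noise but not the objective. Chen et al. (2016) treat nonlinear rewards of independent arms.

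For $\mathsf{CVaR}$ bandits without combinatorial structure, Galichet et al. (2013) gave an early algorithm, Baudry et al. (2021) proved asymptotic optimality results, and Wang et al. (2023) found the minimax rate up to logarithmic factors.

The closest works are those of Shaarad and Dukkipati (2021), described above, and Hu et al. (2027). The latter study paths with bounded edge costs under a mean and standard deviation objective, which has the same form as ours. They obtain regret $\tilde O(\sqrt{KLT})$ without a floor, provided that the edges are independent or have a *known, nonnegative* correlation matrix. They leave learning the correlations to future work.

Du et al. (2021) learn an unknown covariance from semi-bandit feedback using entrywise confidence intervals. Their mean-variance objective is linear in the covariance, so the question of a floor does not arise. Weltz et al. (2023) use experimental design to estimate variances of the form $x^\top\Sigma x$ from scalar observations, given upper and lower bounds on these variances.

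Several of our tools are standard. Phased elimination with an optimal design is described by Lattimore and Szepesvári (2020) and rests on Kiefer and Wolfowitz (1960). Wagenmaker et al. (2021) refine its union bound through Gaussian widths. We combine Maurey's sampling argument (Pisier, 1981) with chaining, as do Rudelson and Vershynin (2008). Our stopped change of measure is in the spirit of the truncated likelihood arguments of Simchowitz et al. (2018). To our knowledge, the design inequality in Lemma 5, the hedged instances in Section 5.2, and the resulting rates are new.

## 3 PROBLEM FORMULATION

There are $K\ge2$ arms and a known family $\mathcal A$ of nonempty subsets of $[K]$, each of size at most $L\le K$. Arms in no super arm are ignored. We identify a super arm with its indicator vector. The reward vectors $X_1,\dots,X_T$ are independent with law $\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma\succeq0$ are unknown. At time $t$ the agent, who knows $T$, chooses $a_t\in\mathcal A$ and observes $(X_{t,i})_{i\in a_t}$.

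The reward of super arm $a$ has mean $\mu_a=a^\top\mu$ and volatility $\sigma_a=\sqrt{a^\top\Sigma a}$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,

$$\mathsf{CVaR}_\alpha(a)=\mu_a-\kappa\,\sigma_a,\qquad \kappa=\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}.$$

For $\alpha\le1/2$ we have $\kappa\ge\sqrt{2/\pi}$. Let $a^*$ be a maximizer, let $\Delta_a=\mathsf{CVaR}_\alpha(a^*)-\mathsf{CVaR}_\alpha(a)$, and let $T_a$ be the number of pulls of $a$. The regret is

$$\mathcal R(T)=\sum_{a\in\mathcal A}\mathbb E[T_a]\,\Delta_a .$$

The smallest and largest nonzero gaps are $\Delta_{min}$ and $\Delta_{max}$. We set

$$M=\max_i\sqrt{\Sigma_{ii}}>0,\qquad N=\min_{a\in\mathcal A}\sigma_a,\qquad \nu=\max\{1,N/M\}\in[1,L].$$

The floor is placed on super arms because, under correlation, a floor on single arms does not bound $\sigma_a$ from below.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, while $C_0,C_1,C_2$ are fixed. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\Sigma[a]$ is the principal submatrix indexed by $a$. We identify matrices with tensors through $\langle W,u\otimes v\rangle=u^\top Wv$. We write $e_{ij}=e_i\otimes e_j$ and $\iota=3\log(2KT)$.

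## 4 ALGORITHMS

Treating the super arms as unrelated gives regret proportional to $\sqrt{|\mathcal A|T}$, which can be exponential in $L$. Another approach is to estimate each $\Sigma_{ij}$ separately and add the errors. After $n$ well-allocated pulls, this bounds the error in $\sigma_a^2$ by $\tilde O(M^2KL/\sqrt n)$. The resulting regret bound scales as $M^2KL\sqrt T/N$ with a floor, and as $T^{3/4}$ without one.

Adding entrywise errors discards the fact that the total of a hedged super arm is observed with little noise. We use a weighted least squares estimator that keeps this information.

### 4.1 Pilot estimates

A *double pull* of $a$ consists of pulling it twice and forming $D=(X-X')/\sqrt2$. The vector $D$ has law $\mathcal N(0,\Sigma)$, and its coordinates in $a$ are observed.

For every pair $\{i,j\}$ contained in a super arm, including $i=j$, the pilot makes $\lceil C_0L^2\iota\rceil$ double pulls of one such super arm. Let $\tilde\Sigma_{ij}=\tilde\Sigma_{ji}$ be the average of $D_iD_j$ over these pulls, and put

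$$\bar M^2=3\max_i\tilde\Sigma_{ii},\qquad G_a=\bar M^{-2}\,\tilde\Sigma[a]+\tfrac23I .$$

All later rewards are divided by $\bar M$. In these units, with high probability, every $a\in\mathcal A$ satisfies

$$G_a\succ0,\qquad \Sigma[a]\preceq G_a,\qquad (G_a)_{ii}\le1\ \text{ for } i\in a. \tag{1}$$

If some $G_a$ is not positive definite, the agent plays arbitrarily from then on.

### 4.2 Estimating all volatilities

Let $\mathcal B\subseteq\mathcal A$, and suppose that we have an upper bound $s_a\in(0,L]$ on $\sigma_a$ for each $a\in\mathcal B$. Define the weight matrix

$$Q_a=G_a^{-1}+\frac{aa^\top}{s_a^2},$$

where $G_a^{-1}$ is padded with zeros to size $K\times K$. The first term accounts for the individual arms and the second for their total.

Let $E$ be the span of the $e_{ij}$ for which $i$ and $j$ lie in a common member of $\mathcal B$. For a probability distribution $\pi$ on $\mathcal B$ and $u\in E$, define

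$$V(\pi)=\sum_a\pi_a\,Q_a\otimes Q_a,\qquad \|u\|_\pi^2=\langle u,V(\pi)^{-1}u\rangle,\qquad p_i=\sum_{a\ni i}\pi_a ,$$

with the inverse taken on $E$. Our design criterion is

$$g_a(\pi)=\frac{\|a\otimes a\|_\pi^2}{s_a^2}+\sum_{i\in a}\frac{\|e_i\otimes a\|_\pi^2}{s_a}+\sum_{i,j\in a}\|e_{ij}\|_\pi^2+K\sum_{i\in a}\frac1{p_i},$$

with $g_a(\pi)=\infty$ if $V(\pi)$ is singular on $E$. Lemma 5 shows that the design required in Algorithm 1 always exists.

> **Algorithm 1: Estimate$(\mathcal B,(s_a),n)$**
>
> 1. Choose $\pi$ supported on at most $CK^2$ super arms, with $\max_{a\in\mathcal B}g_a(\pi)\le12K^2$.
> 2. Let $r=\lceil\iota+9L\log(2K)\rceil$. For each $b$ in the support of $\pi$, make $m_b=\lceil n\pi_b\rceil+r$ double pulls $D_{b,1},\dots,D_{b,m_b}$.
> 3. Let $\bar V=\sum_b m_b\,Q_b\otimes Q_b$ and $\hat\theta=\bar V^{-1}\sum_{b,k}(Q_bD_{b,k})\otimes(Q_bD_{b,k})$.
> 4. Let $\hat\mu_i$ be the average reward of arm $i$ in these pulls.
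> 5. For each $a\in\mathcal B$, return $\hat\mu_a=\sum_{i\in a}\hat\mu_i$ and $\hat v_a=\langle\hat\theta,a\otimes a\rangle$.

### 4.3 Elimination algorithm

Algorithm 2 works in phases, and the estimates from one phase supply the bounds $s_a$ for the next. Define the nonincreasing functions

$$h(y)=\frac{\log^2(e^2\max\{1,y\})}{\max\{1,y\}},\qquad \Psi(y)=\iota+\min\big\{\log|\mathcal A|,\ L\log(2K)\,h(y)\big\}.$$

Let $C_1\ge1$ be the constant in Lemma 7.

> **Algorithm 2: $\mathsf{CVaR}_\alpha$-ELIM-G**
>
> Run the pilot. Set $\mathcal B=\mathcal A$ and $\hat\sigma_a=0$ for all $a$. For $\ell=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Set $\epsilon_\ell=2^{-\ell}L$ and $s_a=\min\{L,\hat\sigma_a+2\epsilon_\ell\}$ for $a\in\mathcal B$.
> 2. Run Estimate$(\mathcal B,(s_a),n_\ell)$ with $n_\ell=(5C_1K/\epsilon_\ell)^2\,\Psi(\min_{a\in\mathcal B}s_a)$.
> 3. Set $\hat\sigma_a=\sqrt{\max\{\hat v_a,0\}}$ and $\hat f_a=\hat\mu_a-\kappa\hat\sigma_a$.
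> 4. Remove from $\mathcal B$ every $a$ with $\hat f_a<\max_{b\in\mathcal B}\hat f_b-2(1+\kappa)\epsilon_\ell$.

**Theorem 1.** *Let $T\ge K$, and put*

$$\Psi_*=\log T+\min\Big\{\log|\mathcal A|,\ \frac L\nu\log K\,\log^2(2\nu)\Big\},\qquad B_T=K^2L^2\big(\Delta_{max}+(1+\kappa)M\big)\log T .$$

*For every $\alpha\in(0,1)$ and all $\mathcal A$, $\mu$ and $\Sigma$, Algorithm 2 satisfies*

$$\mathcal R(T)\le C\min\left\{(1+\kappa)MK\sqrt{T\Psi_*},\ \frac{(1+\kappa)^2M^2K^2\,\Psi_*}{\Delta_{min}}\right\}+CB_T .$$

## 5 LOWER BOUNDS

Throughout this section, $K\ge2L\ge6$. Every arm in our instances is standard normal, so $M=1$ and only the correlations are unknown. Other values of $M$ follow by scaling.

### 5.1 Logarithmic regret

In Theorem 1, the coefficient of $\log T/\Delta_{min}$ depends on neither $L$ nor $N$. Even a floor of the largest possible order cannot reduce it.

**Theorem 2.** *There is a family $\mathcal A$ with the following property. For every algorithm, every $T$, and every $0<\Delta\le\kappa L/17$, some instance with $N\ge L/3$ and $\Delta_{min}\ge\Delta$ has*

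$$\mathcal R(T)\ge c\,\frac{\kappa^2K^2}{\Delta}\log\Big(1+\frac{T\Delta^2}{\kappa^2K^2}\Big).$$

### 5.2 Hedged super arms

Theorem 2 gives a minimax lower bound of order $\kappa K\sqrt T$. For the remaining factor $\sqrt{L/\nu}$, we give each arm a large noise component that cancels in the total of every super arm. This noise has no effect on $\mathsf{CVaR}$, but it obscures the individual arms. The Fisher information of a whole semi-bandit observation then has the same trace, up to a constant, as that of the total alone. The super arms are indexed by a random code, and the best one is hidden in a random cross-covariance matrix.

**Theorem 3.** *Let $1\le\nu_0\le L/3$ and $T\ge K^6$. There is a family $\mathcal A$ such that, for every algorithm, some instance with $N\ge\nu_0$ has*

$$\mathcal R(T)\ge c\,\kappa K\sqrt{\frac{LT}{\nu_0\log K}} .$$

*If $L/\nu_0\ge C_2\log K$, then the factor $\log K$ can be removed, and the family satisfies $\log|\mathcal A|\le L/\nu_0$.*

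In the next statement, $M$ and $N$ are bounds that define a class of instances.

**Corollary 4.** *Let $\alpha\le1/2$, $0\le N\le LM/3$ and $T\ge K^8$. Consider the instances with $|\mu_i|\le M$ and $\Sigma_{ii}\le M^2$ for all $i$, and $\sigma_a\ge N$ for all $a$. For the worst family $\mathcal A$, the minimax regret over this class is*

$$\tilde\Theta\left(\kappa MK\sqrt{\frac{LT}{\max\{1,N/M\}}}\right).$$

*Proof.* The lower bound is Theorem 3 with $\nu_0=\max\{1,N/M\}$. For the upper bound, apply Theorem 1. In this class $\Delta_{max}\le(2+\kappa)LM$, so $B_T\le C\kappa MK^5\log T\le C\kappa MK\sqrt T\log T$. ∎

For the family in the second part of Theorem 3, the upper and lower bounds agree up to an absolute constant when $K^9\le T\le e^{L/\nu_0}$.

## 6 DISCUSSION

The proofs show where the floor acts. By Lemma 5, a single design estimates every $\sigma_a^2$ with standard error $O(MKs_a/\sqrt n)$. This error shrinks in proportion to the volatility, which cancels the singularity of the square root. The floor matters only when the estimates must be accurate simultaneously. By Lemma 6, a super arm of volatility $\nu M$ is within this standard error of a rescaled subset of about $L/\nu$ of its arms. A floor thus reduces the effective number of super arms from $K^{O(L)}$ to $K^{O(L/\nu)}$.

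Some restrictions on the correlations produce a floor automatically. Suppose that all correlations are nonnegative, all arms have variance $M^2$, and all super arms have $L$ arms. Then $\nu\ge\sqrt L$, and the leading term in Theorem 1 is $\tilde O((1+\kappa)MKL^{1/4}\sqrt T)$. We do not know whether this is tight, because our hard instances use negative correlations.

The results have three limitations. Algorithm 2 enumerates $\mathcal A$, so it is not computationally efficient for large families. The lower bounds concern worst-case families, and structured families may be easier. Finally, we have not optimized the polynomial thresholds on $T$.

## 7 CONCLUSION

We determined, up to logarithmic factors, the minimax $\mathsf{CVaR}$ regret of combinatorial semi-bandits with arbitrarily correlated Gaussian arms. Regret of order $\sqrt T$, polynomial in the number of arms, requires neither independence nor prior bounds on the variances. A floor on the volatilities improves the minimax rate by the square root of its ratio to the largest standard deviation of an arm, once that ratio exceeds one. It leaves the leading gap-dependent term unchanged.

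## A Proof of Theorem 1

We use two published results.

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\xi$, a square matrix $B$ and $x>0$,

$$\mathbb P\Big(|\xi^\top B\xi-\operatorname{tr}B|>C\big(\|B\|_F\sqrt x+\|B\|\,x\big)\Big)\le2e^{-x}.$$

*Sparsification* (de Carli Silva et al., 2016). For any finite family of positive semidefinite $d\times d$ matrices $H_a$, there are weights $y_a\ge0$, at most $Cd$ of them nonzero, such that $\sum_aH_a\preceq\sum_ay_aH_a\preceq\frac32\sum_aH_a$.

### A.1 Design

**Lemma 5.** *Suppose that each $G_a$ is positive definite with diagonal entries at most $1$. Then there is a distribution $\pi$, supported on at most $CK^2$ members of $\mathcal B$, with $g_a(\pi)\le12K^2$ for all $a\in\mathcal B$.*

*Proof.* For $G\succ0$, the relation $vv^\top\preceq G^{-1}$ is equivalent to $v^\top Gv\le1$. Hence $e_ie_i^\top\preceq Q_a$ for $i\in a$. Also $aa^\top/s_a^2\preceq Q_a$ by definition. So for $i,j\in a$, each of the three choices

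$$y_{aij}=\frac{a\otimes a}{s_a^2},\qquad y_{aij}=\frac{e_i\otimes a}{s_a},\qquad y_{aij}=e_{ij}$$

satisfies $y_{aij}y_{aij}^\top\preceq Q_a\otimes Q_a$.

Let $V=V(\pi)$ be invertible on $E$, and put $p_{ij}=\sum_{a\ni i,j}\pi_a$. The third choice gives $V\succeq p_{ij}e_{ij}e_{ij}^\top$, that is,

$$p_{ij}\|e_{ij}\|_\pi^2\le1. \tag{2}$$

Fix one of the three choices and a pair with $e_{ij}\in E$, and let $z=V^{-1}e_{ij}$. By Cauchy–Schwarz and (2),

$$\sum_{a\ni i,j}\pi_a\langle z,y_{aij}\rangle\le\sum_{a\ni i,j}\pi_a\sqrt{\langle z,(Q_a\otimes Q_a)z\rangle}\le\sqrt{p_{ij}\langle z,Vz\rangle}=\sqrt{p_{ij}}\,\|e_{ij}\|_\pi\le1 .$$

Summing over ordered pairs gives

$$\sum_a\pi_a\sum_{i,j\in a}\langle e_{ij},V^{-1}y_{aij}\rangle\le K^2 .$$

For the three choices of $y_{aij}$, the inner sum is respectively the first, second and third term of $g_a(\pi)$. The fourth term also has average at most $K^2$, since $\sum_a\pi_a\sum_{i\in a}1/p_i\le K$. Therefore

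$$\sum_a\pi_a\,g_a(\pi)\le4K^2. \tag{3}$$

Let $\mathcal P$ be the set of distributions with $\pi_a\ge1/(2|\mathcal B|)$ for all $a$. Each $Q_a\otimes Q_a$ is positive definite on $\mathbb R^a\otimes\mathbb R^a$, so $V(\pi)$ is invertible on $E$ throughout $\mathcal P$. Each $g_a$ is continuous and convex there. Given any distribution $\rho$ on $\mathcal B$, let $\pi\in\mathcal P$ be the average of $\rho$ and the uniform distribution. Then $\rho\le2\pi$, and (3) gives $\sum_a\rho_ag_a(\pi)\le8K^2$. By the minimax theorem, some $\pi\in\mathcal P$ has $\max_ag_a(\pi)\le8K^2$.

Apply sparsification to the block diagonal matrices with blocks $\pi_aQ_a\otimes Q_a$, $\pi_a\operatorname{diag}(a)$ and $\pi_a$. The last block gives $1\le\sum_ay_a\pi_a\le3/2$. Normalizing $(y_a\pi_a)$ thus yields a distribution $\pi'$ on at most $CK^2$ super arms, with $V(\pi')\succeq\frac23V(\pi)$ and $p_i'\ge\frac23p_i$. Hence $g_a(\pi')\le12K^2$. ∎

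In the next two lemmas, $\pi$ is the design chosen by Algorithm 1.

**Lemma 6.** *Let $a\in\mathcal B$ and $2\le\lambda\le s_a$. There is a subset $a'\subseteq a$ with $|a'|\le3L/\lambda$ such that $w=\lambda a'$ satisfies*

$$\|w\otimes w-a\otimes a\|_\pi\le CK\sqrt{\lambda s_a}.$$

*Proof.* Include each $i\in a$ in $a'$ independently with probability $1/\lambda$, and write $w=a+\zeta$. The $\zeta_i$ are independent and centered, with $\mathbb E\zeta_i^2\le\lambda$ and $\mathbb E\zeta_i^4\le\lambda^3$. With all indices ranging over $a$,

$$w\otimes w-a\otimes a=\zeta\otimes a+a\otimes\zeta+\sum_{i<j}\zeta_i\zeta_j(e_{ij}+e_{ji})+\sum_i\zeta_i^2e_{ii}.$$

The first two terms have equal norms, because $V(\pi)$ commutes with swapping the tensor factors. Since $g_a(\pi)\le12K^2$,

$$\mathbb E\|\zeta\otimes a\|_\pi^2\le\lambda\sum_i\|e_i\otimes a\|_\pi^2\le12\lambda s_aK^2 .$$

The products $\zeta_i\zeta_j$ with $i<j$ are orthogonal. So the third term has expected squared norm at most $2\lambda^2\sum_{i,j}\|e_{ij}\|_\pi^2\le24\lambda^2K^2$.

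For the last term, (2) gives $\|e_{ii}\|_\pi\le p_i^{-1/2}$. Using $\lambda\le L\le K$ and $\sum_i1/p_i\le12K$, its expected squared norm is at most

$$\mathbb E\Big(\sum_i\frac{\zeta_i^2}{\sqrt{p_i}}\Big)^2\le(\lambda^3+\lambda^2L)\sum_i\frac1{p_i}\le24\lambda^2K^2 .$$

As $\lambda\le s_a$, we obtain $\mathbb E\|w\otimes w-a\otimes a\|_\pi^2\le C\lambda s_aK^2$. Also $\mathbb E|a'|\le L/\lambda$. By Markov's inequality, with positive probability neither quantity exceeds three times its bound. ∎

### A.2 Confidence intervals

**Lemma 7.** *Assume (1) and $\sigma_a\le s_a\le L$ for all $a\in\mathcal B$. With probability at least $1-8Ke^{-\iota}$, the output of Algorithm 1 satisfies, for all $a\in\mathcal B$,*

$$|\hat\mu_a-\mu_a|\le\sqrt{\frac{12KL\iota}{n}},\qquad |\hat v_a-\sigma_a^2|\le C_1Ks_a\sqrt{\frac{\Psi(s_a)}{n}} .$$

*Proof.* Arm $i$ is observed at least $2np_i$ times and has variance at most $1$. Outside an event of probability $2Ke^{-\iota}$, all arms used by $\mathcal B$ therefore satisfy $|\hat\mu_i-\mu_i|\le\sqrt{\iota/(np_i)}$. The first claim follows by Cauchy–Schwarz.

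*One direction.* Let $\theta$ be the orthogonal projection of $\Sigma$ onto $E$. Then $\mathbb E\hat\theta=\theta$ and $\langle\theta,a\otimes a\rangle=\sigma_a^2$. Fix $u\in E$, and view $\bar V^{-1}u$ as a matrix $Z$. Writing $D_{b,k}=\Sigma^{1/2}\xi_{b,k}$ with independent standard Gaussian vectors $\xi_{b,k}$, we have

$$\langle\hat\theta,u\rangle=\sum_{b,k}\xi_{b,k}^\top B_b\,\xi_{b,k},\qquad B_b=\Sigma^{1/2}Q_bZQ_b\Sigma^{1/2}.$$

The assumptions $\Sigma[b]\preceq G_b$ and $\sigma_b\le s_b$ give $\|\Sigma^{1/2}Q_b\Sigma^{1/2}\|\le2$. Since $\bar V\succeq nV(\pi)$,

$$\sum_bm_b\|B_b\|_F^2\le4\sum_bm_b\|Q_b^{1/2}ZQ_b^{1/2}\|_F^2=4\langle u,\bar V^{-1}u\rangle\le\frac{4\|u\|_\pi^2}{n}.$$

As $m_b\ge r$, this also gives $\|B_b\|\le2\|u\|_\pi/\sqrt{nr}$. Apply the Hanson–Wright inequality to the block diagonal matrix with $m_b$ copies of each $B_b$. For $0<x\le r$, with probability at least $1-2e^{-x}$,

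$$|\langle\hat\theta-\theta,u\rangle|\le C\|u\|_\pi\sqrt{x/n}. \tag{4}$$

*Union bound.* The design satisfies $\|a\otimes a\|_\pi\le\sqrt{12}\,Ks_a$. Apply (4) to every $a\otimes a$ with $x=\iota+\log|\mathcal A|$, which is at most $r$ because $|\mathcal A|\le(2K)^L$. Outside an event of probability $2e^{-\iota}$, all $a\in\mathcal B$ satisfy

$$|\hat v_a-\sigma_a^2|\le CKs_a\sqrt{(\iota+\log|\mathcal A|)/n}. \tag{5}$$

*Chaining.* Let $J_a=\lfloor\log_2\max\{1,s_a\}\rfloor$ and $u_0(a)=a\otimes a$. For $1\le k\le J_a$, let $u_k(a)=w\otimes w$, where $w$ is given by Lemma 6 with $\lambda=2^k$. These tensors lie in $E$ and are fixed before sampling. By the triangle inequality,

$$\|u_{k-1}(a)-u_k(a)\|_\pi\le CK\sqrt{2^ks_a},\qquad \|u_{J_a}(a)\|_\pi\le CKs_a .$$

As $a$ varies, $u_k(a)$ takes at most $(2K)^{3L/2^k}$ values, and $u_{k-1}(a)-u_k(a)$ takes at most $(2K)^{9L/2^k}$ values. Apply (4) to all of them with

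$$x_k=\iota+9L2^{-k}\log(2K)\le r .$$

There are at most $K$ levels $k$, so the total failure probability is at most $4Ke^{-\iota}$. Outside this event, telescoping gives, for all $a\in\mathcal B$,

$$
\begin{aligned}
|\hat v_a-\sigma_a^2|&\le\frac{CK}{\sqrt n}\Big(s_a\sqrt{x_{J_a}}+\sum_{k=1}^{J_a}\sqrt{2^ks_ax_k}\Big)\\
&\le\frac{CKs_a}{\sqrt n}\left(\sqrt\iota+(J_a+1)\sqrt{\frac{L\log(2K)}{\max\{1,s_a\}}}\right)\\
&\le CKs_a\sqrt{\frac{\iota+L\log(2K)\,h(s_a)}{n}} .
\end{aligned}
$$

Together with (5), this proves the second claim. ∎

### A.3 Regret

*The pilot.* Each product $D_iD_j$ is a Gaussian quadratic form whose matrix has Frobenius norm at most $M^2$. For $C_0$ large enough, the Hanson–Wright inequality shows that all estimated pairs satisfy $|\tilde\Sigma_{ij}-\Sigma_{ij}|\le M^2/(2L)$ with probability at least $1-2K^2e^{-\iota}$. On this event,

$$\tfrac32M^2\le\bar M^2\le\tfrac92M^2,\qquad \|\tilde\Sigma[a]-\Sigma[a]\|\le\tfrac12M^2\le\tfrac13\bar M^2 .$$

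Hence $\bar M^2G_a\succeq\Sigma[a]+\frac13\bar M^2I$, and (1) holds after rescaling. From here on we use units in which $\bar M=1$.

*The phases.* We show by induction that, before phase $\ell$,

$$a^*\in\mathcal B\qquad\text{and}\qquad|\hat\sigma_a-\sigma_a|\le2\epsilon_\ell\ \text{ for all }a\in\mathcal B .$$

This holds for $\ell=1$ because $\sigma_a\le L$. If it holds before phase $\ell$, then $\sigma_a\le s_a\le\sigma_a+4\epsilon_\ell$, so Lemma 7 applies conditionally on the past. On its event, the choice of $n_\ell$ gives

$$|\hat\mu_a-\mu_a|\le\epsilon_\ell,\qquad|\hat v_a-\sigma_a^2|\le\frac{s_a\epsilon_\ell}5\le\epsilon_\ell\max\{\sigma_a,\epsilon_\ell\}.$$

The new estimate satisfies $|\hat\sigma_a-\sigma_a|\le\min\{|\hat v_a-\sigma_a^2|/\sigma_a,\ |\hat v_a-\sigma_a^2|^{1/2}\}\le\epsilon_\ell=2\epsilon_{\ell+1}$. Thus $\hat f_a$ is within $(1+\kappa)\epsilon_\ell$ of $\mathsf{CVaR}_\alpha(a)$. So $a^*$ survives, which completes the induction, and every survivor has gap at most $4(1+\kappa)\epsilon_\ell$.

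At most $T$ phases begin. The total failure probability is at most $(2K^2+8KT)e^{-\iota}\le1/T$, which contributes at most $\Delta_{max}$ to the regret. Assume now that no failure occurs.

*Summation.* We have $s_a\ge N$ and $\nu/3\le\max\{1,N\}\le\nu$, so $n_\ell\le CK^2\Psi_*/\epsilon_\ell^2$. Phase $\ell$ has at most $2n_\ell+CK^2L\iota$ pulls. The pilot and the first phase together have at most $CK^2L^2\iota$ pulls, and so cost at most $CB_T$.

In phase $\ell\ge2$, every pull has gap at most $8(1+\kappa)\epsilon_\ell$. For any $\Delta>0$, the pulls in these phases with gap at least $\Delta$ therefore cost at most

$$\sum_{\ell:\,8(1+\kappa)\epsilon_\ell\ge\Delta}8(1+\kappa)\epsilon_\ell\,\big(2n_\ell+CK^2L\iota\big)\le\frac{C(1+\kappa)^2K^2\Psi_*}{\Delta}+C(1+\kappa)K^2L^2\iota .$$

The other pulls cost at most $T\Delta$, and cost nothing if $\Delta=\Delta_{min}$. Take $\Delta=\Delta_{min}$ and $\Delta=(1+\kappa)K\sqrt{\Psi_*/T}$ in turn. Restoring the units, with $\bar M\le3M$, proves the theorem. ∎

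## B Proof of Theorem 2

Let $b=\lfloor L/2\rfloor\ge L/3$ and $q=\lfloor K/(2b)\rfloor\ge2$, so that $K/4\le bq\le K/2$. Form $q$ left blocks and $q$ right blocks of $b$ arms each. The arms of a block all receive the same standard normal reward. Super arm $(i,j)$ is the union of left block $i$ and right block $j$.

Blocks on the same side are independent. If the two blocks of a super arm have correlation $-x$, its volatility is $b\sqrt{2-2x}$. Choose $\rho\in(0,1/4]$ such that

$$\Delta=\kappa b\sqrt2\,\big(1-\sqrt{1-\rho}\big).$$

On this range the right side lies between $\kappa b\rho/\sqrt2$ and $\kappa b\rho$, so the choice is possible for $\Delta\le\kappa L/17$.

In the base instance, pair $(1,1)$ has correlation $-\rho$ and all other pairs have correlation $0$. For $(i,j)\ne(1,1)$, alternative $(i,j)$ additionally gives pair $(i,j)$ correlation $-2\rho$. The cross-covariance matrix has norm at most $3\rho<1$, so these instances exist. They all have $N\ge b$. By concavity of the square root, they also have $\Delta_{min}\ge\Delta$.

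The base instance and alternative $(i,j)$ give different observation laws only on super arm $(i,j)$. With $x=2\rho\le1/2$, the divergence from the former law to the latter is

$$\frac{x^2}{1-x^2}+\frac12\log(1-x^2)\le x^2=4\rho^2 .$$

Let $R$ be the largest regret over these instances. In the base instance, some $(i,j)\ne(1,1)$ is pulled at most $R/(\Delta(q^2-1))$ times in expectation. By the chain rule, the laws $\mathbb P$ and $\mathbb P'$ of the history under the base instance and this alternative satisfy

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le R/R_0,\qquad R_0=\frac{\Delta(q^2-1)}{4\rho^2}\ge c\,\frac{\kappa^2K^2}{\Delta}.$$

The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $F=\{T_{(1,1)}\le T/2\}$, it gives $2R\ge\frac{T\Delta}4e^{-R/R_0}$. Hence $z=R/R_0$ satisfies

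$$e^{2z}-1\ge ze^z\ge\frac{T\rho^2}{2(q^2-1)}\ge\frac{T\Delta^2}{\kappa^2K^2}.$$

Solving for $z$ proves the theorem. ∎

## C Proof of Theorem 3

If $L/\nu_0<C_2\log K$, apply Theorem 2 with $\Delta=\kappa K/\sqrt T\le\kappa L/17$. This gives regret at least $c\kappa K\sqrt T$, which suffices. We therefore assume $L/\nu_0\ge C_2\log K$, and set

$$b=\lceil\nu_0\rceil,\quad n=\Big\lfloor\frac L{2b}\Big\rfloor,\quad q=\Big\lfloor\frac K{4nb}\Big\rfloor,\quad m=nq,\quad d=m^2,\quad\tau=2^{-8},\quad\eta=\frac{\tau m}{8\sqrt T}.$$

Then $n\ge L/(8\nu_0)$, $q\ge1$ and $K/8\le bm\le K/4$. By choosing $C_2$ large, we can make $n/\log K$ exceed any given absolute constant.

### C.1 Instances

Let $W$ be an $m\times m$ matrix with $\eta\|W\|\le1/2$. In each round, draw jointly Gaussian vectors $\xi,\xi'\in\mathbb R^m=(\mathbb R^q)^n$, each standard, with $\mathbb E[\xi\xi'^\top]=-\eta W$. Independently, draw two independent vectors $Z,Z'\sim\mathcal N(0,I_n-\mathbf 1\mathbf 1^\top/n)$. The coordinates of each of $Z$ and $Z'$ sum to zero.

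For $i\in[n]$, $p\in[q]$ and each sign, there are $b$ identical left arms with reward

$$Z_i\pm\xi_{ip}/\sqrt n .$$

The right arms are defined in the same way from $Z'$ and $\xi'$. There are $4bm\le K$ arms, and each is standard normal.

Let $\mathcal U\subset(\mathbb R^q)^n$ be the set of unit vectors whose blocks all have the form $\pm e_p/\sqrt n$. An element of $\mathcal U$ selects an index $p$ and a sign for each $i$. A pair $a=(u,v)\in\mathcal U^2$ thus specifies a super arm with $2nb\le L$ arms, using $u$ on the left and $v$ on the right. Its total reward is $b(u^\top\xi+v^\top\xi')$. With $x_a=u\otimes v\in\mathbb R^d$,

$$\sigma_a^2=b^2\big(2-2\eta\langle W,x_a\rangle\big),\qquad b\le\sigma_a\le2b. \tag{6}$$

In particular, $N\ge\nu_0$.

**Lemma 8.** *There is a family $\mathcal A\subseteq\mathcal U^2$ with $|\mathcal A|=\lfloor e^{\tau^2n/16}\rfloor$ such that:*

*(i) $|\langle x_a,x_{a'}\rangle|\le1/2$ for distinct $a,a'\in\mathcal A$;*

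*(ii) for every $d\times d$ matrix $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le\tau^2d$, fewer than $d^2$ members of $\mathcal A$ have $x_a^\top\Pi x_a>16\tau^2$.*

*Proof.* Draw the members independently and uniformly from $\mathcal U^2$. For independent $u,u'$, Hoeffding's inequality gives $\mathbb P(|\langle u,u'\rangle|>1/2)\le2e^{-n/8}$. So, except with probability $|\mathcal A|^2e^{-n/8}\le1/4$, the draws are distinct and satisfy (i).

For (ii), we use Theorem 6.7 of Boucheron et al. (2013). Let $f$ be a function of independent variables, and let $f_i$ be its infimum over the $i$th variable. The theorem states that if $\sum_i(f-f_i)^2\le\omega$ always, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(2\omega)}$.

The blocks of $u$ are independent and range over sets of diameter $2/\sqrt n$. If $f$ is convex and $1$-Lipschitz, the subgradient inequality gives $\sum_i(f-f_i)^2\le4/n$. Hence

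$$\mathbb P\big(f(u)>\mathbb Ef(u)+\tau\big)\le e^{-n\tau^2/8}. \tag{7}$$

Let $\mathcal M$ be the set of $d\times d$ matrices $R$ with $\|R\|\le1$ and $\|R\|_F^2\le\tau^2d$, and fix $R\in\mathcal M$. Since $\mathbb E[uu^\top]=I/m$, we have $\mathbb E\|R(u\otimes v)\|\le\tau$. Apply (7) first to $u\mapsto\|R(u\otimes v)\|$ with $v$ fixed, and then to $v\mapsto\mathbb E_u\|R(u\otimes v)\|$. This gives

$$\mathbb P\big(\|R(u\otimes v)\|>3\tau\big)\le2e^{-n\tau^2/8}.$$

The probability that at least $d^2$ draws have $\|Rx_a\|>3\tau$ is thus at most $(2|\mathcal A|e^{-n\tau^2/8})^{d^2}\le(\tau/12)^{d^2}$.

By the volume bound, $\mathcal M$ contains a $\tau$-net in operator norm with at most $(3/\tau)^{d^2}$ points. With probability at least $3/4$, the event above occurs for no point of the net. Any $\Pi$ as in (ii) has $\Pi^{1/2}\in\mathcal M$, and $\|\Pi^{1/2}x_a\|>4\tau$ implies $\|Rx_a\|>3\tau$ for the nearest net point $R$. So (i) and (ii) hold together with probability at least $1/2$. ∎

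Fix this family, and put $H=\log|\mathcal A|$ and $\lambda=16\sqrt H$. For $C_2$ large,

$$\tau^2n/32\le H\le L/\nu_0,\qquad H\ge\max\{23,\ 4\log d\},\qquad\lambda\le\sqrt m .$$

We draw $a$ uniformly from $\mathcal A$ and take $W=W_0+\lambda x_a$, where $W_0$ has independent standard normal entries.

### C.2 A linearized experiment

Let $S_u$ be the $n\times m$ matrix whose $i$th row agrees with $u$ on block $i$ and is zero elsewhere. Then $S_uS_u^\top=I/n$. Pulling $(u,v)$ reveals exactly $Z+S_u\xi$ and $Z'+S_v\xi'$. Each has covariance

$$\Gamma=(1+1/n)I-\mathbf 1\mathbf 1^\top/n ,$$

which has one eigenvalue $1/n$ and $n-1$ eigenvalues $1+1/n$. Hence $F_u=\Gamma^{-1/2}S_u$ satisfies

$$\|F_u\|=1,\qquad\|F_u\|_F^2=\operatorname{tr}(\Gamma^{-1})/n\le2. \tag{8}$$

Multiply the two observed vectors by $\Gamma^{-1/2}$, and call the results $y$ and $y'$. With $B=-\eta F_uWF_v^\top$,

$$y\sim\mathcal N(0,I),\qquad y'\mid y\sim\mathcal N\big(B^\top y,\ I-B^\top B\big).$$

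In the *linearized experiment*, the conditional covariance $I-B^\top B$ is replaced by $I$. This experiment is defined for every $W$, and we run the same algorithm in it. Viewing $W$ as a vector in $\mathbb R^d$, the observation at time $t$ is

$$y_t'=A_tW+\text{standard Gaussian noise},$$

where $A_t$ is the linear map $W\mapsto-\eta F_{v_t}W^\top F_{u_t}^\top y_t$. Define

$$\Lambda_t=\sum_{s\le t}A_s^\top A_s,\qquad\Pi_t=I-(I+\Lambda_t)^{-1}.$$

The matrices $\Pi_t$ are nondecreasing, with $0\preceq\Pi_t\preceq I$ and $\Pi_t\preceq\Lambda_t$. Since $\|A_t\|_F^2=\eta^2\|F_{u_t}^\top y_t\|^2\|F_{v_t}\|_F^2$, equation (8) gives

$$\mathbb E\operatorname{tr}\Lambda_T\le4\eta^2T=\tau^2d/16. \tag{9}$$

This uses only the fact that $y_t$ is standard Gaussian given the past and $a_t$.

Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of the linearized history when $W\sim\mathcal N(\lambda x_a,I)$ and $W\sim\mathcal N(0,I)$, respectively.

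**Lemma 9.** $\displaystyle\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb P_a(T_a\le T/2)\ge\frac{13}{16}$.

*Proof.* The laws $\mathbb P_a$ and $\mathbb P_0$ differ only in the conditional law of $y_t'$ given the past, $a_t$ and $y_t$. Under both, the posterior of $W$ before $y_t'$ is seen is Gaussian with covariance $\Omega=(I+\Lambda_{t-1})^{-1}$. The two posterior means differ by $\lambda\Omega x_a$. The two conditional laws of $y_t'$ are therefore Gaussian with common covariance $I+A_t\Omega A_t^\top$. By the Woodbury identity, their divergence is

$$\frac{\lambda^2}2\,x_a^\top\Omega A_t^\top(I+A_t\Omega A_t^\top)^{-1}A_t\Omega\,x_a=\frac{\lambda^2}2\,x_a^\top(\Pi_t-\Pi_{t-1})x_a .$$

The matrix $\Pi_t$ is determined before $y_t'$ is drawn. Let $\tilde{\mathbb P}_a$ be the law that draws $y_t'$ as under $\mathbb P_a$ while $x_a^\top\Pi_tx_a\le16\tau^2$, and as under $\mathbb P_0$ afterwards. The chain rule gives a telescoping sum, and so

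$$\mathrm{KL}(\tilde{\mathbb P}_a\|\mathbb P_0)\le8\tau^2\lambda^2=H/32 .$$

Moreover, $\tilde{\mathbb P}_a$ and $\mathbb P_a$ coincide on the event $\{x_a^\top\Pi_Tx_a\le16\tau^2\}$.

Define a list $\mathcal L\subseteq\mathcal A$ from the history. If $\operatorname{tr}\Lambda_T>\tau^2d$, it is empty. Otherwise it consists of the $a$ with $x_a^\top\Pi_Tx_a>16\tau^2$ or $T_a>T/2$. At most one super arm has $T_a>T/2$, so Lemma 8(ii) gives $|\mathcal L|\le d^2$.

Let $\beta$ and $\beta_0$ be the averages over $a$ of $\tilde{\mathbb P}_a(a\in\mathcal L)$ and $\mathbb P_0(a\in\mathcal L)$. Then $\beta_0\le d^2e^{-H}\le e^{-H/2}$. By data processing, as in Fano's inequality,

$$\beta\cdot\frac H2-\log2\le\frac H{32}.$$

Since $H\ge23$, it follows that $\beta\le1/8$. By (9) and Markov's inequality, $\tilde{\mathbb P}_a(\operatorname{tr}\Lambda_T>\tau^2d)\le1/16$. Finally,

$$\mathbb P_a(T_a\le T/2)\ge\tilde{\mathbb P}_a\big(T_a\le T/2,\ x_a^\top\Pi_Tx_a\le16\tau^2\big)\ge\tfrac{15}{16}-\tilde{\mathbb P}_a(a\in\mathcal L).$$

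Averaging over $a$ proves the lemma. ∎

### C.3 Regret

Call $W_0$ *good* if

$$\|W_0\|\le32\sqrt m\qquad\text{and}\qquad\max_{a'\in\mathcal A}|\langle W_0,x_{a'}\rangle|\le2\sqrt H .$$

We have $\mathbb E\|W_0\|\le2\sqrt m$ (Vershynin, 2018, Theorem 7.3.1). By Markov's inequality and a Gaussian union bound, $W_0$ is good with probability at least $1-\frac1{16}-2e^{-H}\ge\frac78$.

Combining this with Lemma 9, we can fix $a$ and a good $W_0$ such that, in the linearized experiment with $W=W_0+\lambda x_a$, the event $\{T_a\le T/2\}$ has probability at least $11/16$.

For this $W$ we have $\|W\|\le33\sqrt m$. Since $T\ge m^6$,

$$\eta\|W\|\le\frac{33}{2048}\cdot\frac{m^{3/2}}{\sqrt T}\le\frac{T^{-1/4}}{60}.$$

So $W$ defines a valid instance. By (8), $\|B\|_F\le\sqrt2\,\eta\|W\|$ for every super arm. Using $-x-\log(1-x)\le x^2$ on $[0,1/2]$, one round of the true experiment has divergence from the linearized one equal to

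$$\mathrm{KL}\big(\mathcal N(0,I-B^\top B)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|B^\top B\|_F^2\le\tfrac12\|B\|_F^4\le\frac2{60^4\,T}.$$

By the chain rule and Pinsker's inequality, the two laws of the history are within $60^{-2}$ in total variation. Hence $\mathbb P(T_a\le T/2)\ge1/2$ in the true experiment.

For every $a'\ne a$, Lemma 8(i) and the goodness of $W_0$ give

$$\langle W,x_a-x_{a'}\rangle\ge\lambda/2-4\sqrt H=4\sqrt H .$$

By (6), $\sigma_{a'}^2-\sigma_a^2\ge8b^2\eta\sqrt H$ and $\sigma_{a'}+\sigma_a\le4b$. All means are zero, so $a$ is optimal and $\Delta_{a'}\ge2\kappa b\eta\sqrt H$. Therefore

$$\mathcal R(T)\ge\frac12\cdot\frac T2\cdot2\kappa b\eta\sqrt H=\frac\tau{16}\,\kappa\,bm\sqrt{TH}\ge c\,\kappa K\sqrt{\frac{LT}{\nu_0}} . \qquad ∎$$
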